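# The Price of Nesting in Product Bounds for the Permanent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesting importance sampling and self-reducible rejection sampling estimate the permanent of a nonnegative $n\times n$ matrix using an upper bound that factorizes over the rows and nests, that is, does not grow in a Laplace expansion. Their guarantees depend on the ratio of the bound to the permanent. We ask how much the nesting requirement costs in this ratio. If the sampler may choose the column to expand, the worst-case cost is at most a factor of two. We construct a product bound that nests along some column of every nonnegative matrix and is at most $2^{n/2}$ times the permanent once redundant entries are removed and the columns are scaled. No product bound, nesting or not, can guarantee a ratio below $2^{n/2-1}$ for even $n$. If the columns must be expanded in the given order, the cost is exponential: among product bounds that ignore zero entries, the best base lies between $3^{1/3}>\sqrt2$ and $1.48$.

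## 1. Introduction

An upper bound for a weighted sum yields a sampler when it is *nesting*: the bounds of the subproblems add up to at most the bound of their parent. For the permanent, this idea underlies rejection sampling (Huber, 2006; Kuck et al., 2019) and the *nesting importance sampling* (NIS) of Harviainen & Koivisto (2024). The bounds in use are *product bounds*, with one factor for each row. Both methods guarantee a given accuracy after a number of samples proportional to the ratio of the bound to the permanent.

Nesting bounds have been obtained by weakening bounds that do not nest, and their worst-case guarantees lag behind. After Sinkhorn balancing, Harviainen & Koivisto (2024) have a ratio of at most $\mathrm e^n$. A bound of Gurvits & Samorodnitsky (2014), whose inductive proof shows that it nests, has a ratio of at most $2^n$. Without nesting, the ratio $2^{n/2}$ follows from the work of Anari & Rezaei (2019).

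We ask whether such a gap is necessary, and find that the answer depends on the order of the expansion. Our main result, Theorem 3.5, gives a product bound that always nests along *some* column and attains the ratio $2^{n/2}$. The preprocessing removes redundant entries and scales the columns once. By Theorem 3.6, this ratio is optimal among all product bounds up to a factor of two for even $n$.

The choice of the column is needed. For bounds that ignore zero entries and always nest along the first column, Theorem 4.1 places the optimal base between $3^{1/3}\approx1.442$ and $1.48$. The upper bound applies to the sampler of Harviainen & Koivisto (2024) with only the row bound and the scaling replaced.

These results concern the worst-case ratio of product bounds. They do not improve the asymptotic complexity of approximating the permanent by other means; see Section 5.3.

## 2. Nesting by Choosing the Column

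We first fix the terminology. We then reduce both nesting and tightness to inequalities for a single row.

### 2.1. Product Bounds

All vectors and matrices are nonnegative, and all matrices are square. Write $a_i$ for the $i$th row of $A$, and $A_{ij}$ for $A$ without row $i$ and column $j$. A *row bound* $u$ is a nonnegative function of vectors. It defines $U(A):=\prod_i u(a_i)$, with value $1$ on the empty matrix. We call $U$ a *product bound* if $U(A)\ge\operatorname{per}A$ for all $A$. We say that $u$ *ignores zeros* if deleting a zero entry never changes its value.

**Definition 2.1.** The function $U$ *nests along column $j$* of $A$ if
$$\sum_i a_{ij}\,U(A_{ij})\le U(A).$$
It is *nesting* if every nonempty matrix has such a column.

By induction, a nesting $U$ is a product bound.

Any deterministic rule for picking a nesting column defines a hierarchy of partitions of the permutations, as NIS requires. At each step, NIS draws $i$ with probability proportional to $a_{ij}U(A_{ij})$, multiplies its estimate by $a_{ij}$ divided by that probability, and continues with $A_{ij}$. It returns $0$ if all these terms vanish.

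**Lemma 2.2** (Huber, 2006; Harviainen & Koivisto, 2024). *Let $U$ be nesting, $\operatorname{per}A>0$, and $\rho:=U(A)/\operatorname{per}A$. The NIS estimate $Y$ is unbiased and lies in $[0,U(A)]$. Hence $\mathbb E[Y^2]/\mathbb E[Y]^2\le\rho$, and $O(\rho\,\epsilon^{-2}\log\delta^{-1})$ samples on average give relative error at most $\epsilon$ with probability at least $1-\delta$. Rejection sampling draws a permutation with probability proportional to its weight in $\rho$ trials on average.*

### 2.2. A Criterion for Single Rows

Let $g(x):=x/2$ for $0\le x\le2$ and $g(x):=1+\ln(x/2)$ for $x\ge2$. This function is concave and vanishes at $0$, so it is subadditive. It also satisfies
$$1+\ln(x/2)\le g(x)\le x/2 .$$
Since $xg'(x)\le1$, the quantity $g(a/v)+\ln v$ is nondecreasing in $v$.

**Lemma 2.3.** *Let $u$ be nondecreasing in each entry, ignore zeros, and satisfy $u(x)=x$ for scalars $x\ge0$. For a vector $a$, let $v_j$ be the value of $u$ on $a$ without its $j$th entry. Suppose that*
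$$\sum_j\Big(g(a_j/v_j)+\ln\frac{v_j}{u(a)}\Big)\le1-\ln2 \tag{1}$$
*whenever $a$ has at least two positive entries. Then $U$ is nesting.*

*Proof.* Suppose first that some row $i$ vanishes outside a column $j$. Then $U(A_{i'j})=0$ for $i'\ne i$, and $a_{ij}U(A_{ij})\le U(A)$ by monotonicity, so $U$ nests along $j$. It also nests along any zero column.

In the remaining case, let $v_{ij}>0$ be the value of $u$ on row $i$ without entry $j$, and put
$$\varrho_j:=\frac{\sum_i a_{ij}U(A_{ij})}{U(A)}=\Big(\sum_i\frac{a_{ij}}{v_{ij}}\Big)\prod_i\frac{v_{ij}}{u(a_i)}>0 .$$
The properties of $g$ give
$$\ln\varrho_j\le\ln2-1+\sum_i\Big(g(a_{ij}/v_{ij})+\ln\frac{v_{ij}}{u(a_i)}\Big).$$
Sum over the $n$ columns and apply (1) to each of the $n$ rows. We obtain $\sum_j\ln\varrho_j\le0$, so some $\varrho_j$ is at most $1$. □

### 2.3. Scaling

For a nonzero vector $a$ and a probability vector $p$ supported on its positive entries, define
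$$H(a,p):=\sum_j\Big(p_j\ln\frac{a_j}{p_j}+(1-p_j)\ln(1-p_j)\Big),\qquad \beta(a):=\max_p \mathrm e^{H(a,p)} .$$
We use two known facts about this Bethe objective:

- It is concave in $p$ on the simplex (Vontobel, 2013).
- If $P$ is doubly stochastic, supported on the positive entries of $A$, and has rows $P_i$, then $\sum_iH(a_i,P_i)\le\ln\operatorname{per}A$ (Gurvits & Samorodnitsky, 2014, Theorem 1.2).

Call $A$ *reduced* if $\operatorname{per}A>0$ and every positive entry belongs to a permutation of positive weight. The other entries are redundant and can be removed in polynomial time (Tassa, 2012). Scaling the columns multiplies the weights of all permutations by the same known factor.

Call $u$ *regular* if it is nondecreasing, homogeneous of degree one, computable to any precision in polynomial time, satisfies $\max_ja_j\le u(a)\le\sum_ja_j$, and $\ln u$ is convex in the logarithms of the positive entries.

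**Lemma 2.4.** *Let $u$ be regular with $u\le c\beta$. Every reduced $n\times n$ matrix $A$ has a column scaling $B$ with $U(B)\le c^n\operatorname{per}B$. For rational $A$, a scaling with ratio at most $(1+\xi)c^n$ can be found in time polynomial in the input length and $\log\xi^{-1}$.*

*Proof.* Maximize $\sum_iH(a_i,P_i)$ over the row-stochastic matrices supported on the positive entries of $A$, subject to unit column sums. The average of the permutation matrices of positive weight is feasible and lies in the relative interior of the domain. This concave program therefore has Lagrange multipliers $\lambda_j$ for the column constraints. For $b_{ij}:=a_{ij}\mathrm e^{\lambda_j}$, strong duality and the second fact give
$$\sum_i\ln\beta(b_i)-\sum_j\lambda_j\le\ln\operatorname{per}A .$$
Thus $\prod_i\beta(b_i)\le\operatorname{per}B$, which proves the first claim.

To find a scaling, minimize the convex Lipschitz function $\Lambda(\lambda):=\ln U(B)-\sum_j\lambda_j$. Let $a_{\min}$ and $a_{\max}$ be the extreme positive entries of $A$, so that $\Lambda(0)\le n\ln(na_{\max})$.

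If $a_{ij},a_{ij'}>0$, take a permutation of positive weight through $(i,j')$. Bound the factor of row $i$ from below by $b_{ij}$, and every other factor by its entry on the permutation. This gives $\Lambda(\lambda)\ge n\ln a_{\min}+\lambda_j-\lambda_{j'}$. Moreover, $\Lambda$ is unchanged when a constant is added to $\lambda$ on a connected component of the support. It therefore suffices to search the box $\|\lambda\|_\infty\le n^2\ln(na_{\max}/a_{\min})$, which the ellipsoid method does in polynomial time. □

## 3. An Optimal Nesting Bound

We now construct a row bound that satisfies both (1) and $u\le\sqrt2\,\beta$. Each requirement holds with equality at the vector $(1,1)$, which leaves little freedom near that point. All decimal constants below come from evaluating elementary functions at the stated points.

### 3.1. The Row Bound

Let $\mu:=18\ln2-12=0.4766\ldots$, and define the continuously differentiable function
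$$m(p):=\begin{cases}\mu p^2/2,&0\le p\le1/3,\\ \mu/12-\mu(1/2-p)^2,&1/3\le p\le1/2.\end{cases}$$
We call these two intervals the first and the second *piece*. Put
$$y:=4p(1-p)\,\mathrm e^{-m'(p)},\qquad \psi:=2p+\ln(1-p)+m(p)-p\,m'(p). \tag{2}$$
With a dot denoting differentiation in $p$, on each piece
$$\dot\psi=\frac{p\,\dot y}{y}=\frac{1-2p}{1-p}-p\,m''(p). \tag{3}$$
This is positive and decreasing on each piece, since $m''\in\{\mu,-2\mu\}$. The values at the endpoints are as follows.

| $p$ | $y$ | $\psi$ |
|---|---|---|
| $0$ | $0$ | $0$ |
| $1/3$ | $y_*:=\mathrm e^4/72=0.7583\ldots$ | $\psi_*:=4/3-\ln3=0.2347\ldots$ |
| $1/2$ | $1$ | $\tfrac12\ln2$ |

We may thus regard $p$ and $\psi$ as increasing functions $p(y)$ and $\psi(y)$ of $y\in[0,1]$. By (3), $y\psi'(y)=p(y)$.

**Definition 3.1.** For a nonzero vector $a$, let
$$u(a):=\min_{s\ge\max_ja_j}\ \frac{s}{\sqrt2}\,\exp\sum_j\psi(a_j/s),$$
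and let $u$ vanish on zero vectors.

**Lemma 3.2.** *Let $k:=1/\ln2$.*

*(a) The function $\psi(y)$ is convex, and $y/4\le\psi\le p$.*

*(b) If $0<y\le t\le1$, then $\psi(y/t)\le t^{-k}\psi(y)$.*

*(c) If $y\le y_*$, then $y\mathrm e^{\psi}\le4.17\,\psi$.*

*(d) For all $y\in[0,1]$, we have $y\mathrm e^\psi/\sqrt2\le4\psi-(4\ln2-2)p$.*

*(e) If $p_1,p_2,\ldots\in[0,1/2]$ sum to at most $1$, then $\sum_jm(p_j)\le3\ln2-2$.*

*Proof.* (a) The derivative $\psi'(y)=p/y=\mathrm e^{m'}/(4(1-p))$ starts at $1/4$. It increases because $m''+1/(1-p)>0$. Hence $y/4\le\psi\le y\psi'(y)=p$.

(b) The function $\psi-p\ln2$ is concave in $p$ on each piece and nonnegative at the three endpoints. Thus $\mathrm d\ln\psi/\mathrm d\ln y=p/\psi\le k$. Integrating gives the claim.

(c) Let
$$E:=\frac{\mathrm d(y\mathrm e^\psi)}{\mathrm d\psi}=y\mathrm e^\psi\Big(1+\frac1p\Big)=4(1+p)(1-p)^2\,\mathrm e^{2p+m-(1+p)m'} .$$
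We have $\ln(1+p)+2\ln(1-p)\le-p-3p^2/2$. On the first piece, therefore,
$$\ln\frac E4\le(1-\mu)p-\frac{3+\mu}2p^2\le\frac{(1-\mu)^2}{2(3+\mu)}<0.04 .$$
So $E<4.17$ there, and integrating gives (c).

(d) Let $\Delta$ be the right side minus the left side. Its values at $p=0,\frac13,\frac12$ are $0$, $0.0032\ldots$, and $0$. It suffices to show that $\Delta$ is concave in $p$ on each piece. We have
$$\sqrt2\,\ddot\Delta=\ddot\psi\,(4\sqrt2-E)-\dot\psi\dot E,\qquad \frac{\dot E}E=\frac1{1+p}-\frac{2p}{1-p}-(1+p)m'' .$$
On the second piece, $\dot E/E$ decreases to $3\mu-4/3>0$. So $E$ increases to its final value $3\sqrt2$, and $\ddot\Delta<0$.

On the first piece, the inequality $1/(1+p)\ge1-p$ gives
$$-\dot E/E\le2(1-\dot\psi)-(1-\mu)(1-p)\le2(1-\dot\psi).$$
Hence $-\dot\psi\dot E\le2\dot\psi(1-\dot\psi)E\le E/2$. Since $\ddot\psi\le-(1+\mu)$,
$$\sqrt2\,\ddot\Delta\le-(1+\mu)(4\sqrt2-4.17)+2.085<0 .$$

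(e) The function $12m/\mu$ equals $6p^2$ on the first piece and $1-3(1-2p)^2$ on the second. As $\mu/6=3\ln2-2$, we must show that its values sum to at most $2$. At most two of the $p_j$ exceed $1/3$.

- If none does, use $6p^2\le2p$.
- If exactly one does, write it as $1/3+t$. It contributes $2/3+4t-12t^2$. By convexity, the others contribute at most $2/3+6(1/3-t)^2$. The total is at most $2-6t^2$.
- If two do, write them as $(1-d_1)/2$ and $(1-d_2)/2$. They contribute $2-3(d_1^2+d_2^2)$. The others contribute at most $\frac32(d_1+d_2)^2\le3(d_1^2+d_2^2)$. □

The row bound $u$ is symmetric, homogeneous, nondecreasing, and ignores zeros. Since $p\le1/2$, we have $\mathrm e^{\psi(y)}\ge\sqrt{2y}$, which gives $u(a)\ge\max_ja_j$. Taking $s=\sum_ja_j$ and using $\psi(y)\le y\psi(1)$ gives $u(a)\le\sum_ja_j$. The logarithm of the objective in Definition 3.1 is jointly convex in $\ln s$ and the $\ln a_j$, on a convex domain. Thus $u$ is regular, and evaluating it is a one-dimensional convex problem.

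In the next two proofs, we use homogeneity to assume that the minimizing $s$ equals $1$. Write the positive entries as $y_1\ge y_2\ge\cdots$, and put $p_j:=p(y_j)$, $\psi_j:=\psi(y_j)$, and $\Psi:=\sum_j\psi_j$. Then $u=\mathrm e^\Psi/\sqrt2$. The logarithmic objective has derivative $1-\sum_jp_j$ in $\ln s$, so one of two cases holds:
$$\textit{balanced: }\ \sum_jp_j=1;\qquad\qquad \textit{dominated: }\ \sum_jp_j<1\ \text{ and }\ y_1=1 .$$

### 3.2. Tightness

**Lemma 3.3.** *We have $u\le\sqrt2\,\beta$.*

*Proof.* By (2),
$$p\ln(y/p)+(1-p)\ln(1-p)=\psi-m(p)+(\ln4-2)p .$$
In the balanced case, evaluating $H$ at $(p_j)$ gives
$$\ln\beta\ge\Psi-\sum_jm(p_j)+\ln4-2 . \tag{4}$$
In the dominated case, raise the first coordinate from $1/2$ until the coordinates sum to $1$. Its term $-q\ln q+(1-q)\ln(1-q)$ has derivative $-\ln(q(1-q))-2\ge\ln4-2$, so (4) holds again. Lemma 3.2(e) now yields $\ln\beta\ge\Psi-\ln2=\ln(u/\sqrt2)$. □

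### 3.3. Nesting

**Lemma 3.4.** *The row bound $u$ satisfies (1) for every vector with at least two positive entries.*

*Proof.* Zero entries contribute nothing. The value $s=1$ stays feasible when an entry is deleted, so $v_j\le u\mathrm e^{-\psi_j}$. By monotonicity in $v_j$ and $g(x)\le x/2$,
$$g(y_j/v_j)+\ln(v_j/u)\le\frac{y_j\mathrm e^{\psi_j}}{2u}-\psi_j . \tag{5}$$

*Balanced rows.* Put $t:=\Psi-\ln2>-1$. By (5) and Lemma 3.2(d), the left side of (1) is at most
$$(4\Psi-4\ln2+2)\mathrm e^{-\Psi}-\Psi=(1+2t)\mathrm e^{-t}-t-\ln2 .$$
This is at most $1-\ln2$, because $1+2t\le(1+t)^2\le(1+t)\mathrm e^t$.

*Dominated rows.* Here the first entry needs a sharper estimate than (5). Put
$$b:=y_2,\qquad L:=\sum_{j\ge2}\psi_j=\ln u,\qquad X:=\sum_{j\ge2}y_j\mathrm e^{\psi_j-L}.$$
Since $p_1=1/2$, we have $L\le\sum_{j\ge2}p_j\le1/2$.

Let $\gamma(d):=d+\mathrm e^{-d}-1$ for $d\ge0$ and $\gamma(d):=0$ otherwise. This function is convex and nondecreasing. The function $\Gamma(v):=\gamma(\ln2v)$ satisfies $0\le\Gamma'\le1/2$ and $g(1/v)+\ln v=1-\ln2+\Gamma(v)$. Applying (5) to the entries $j\ge2$, we see that it suffices to prove
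$$\Gamma(v_1)+X/2\le2L . \tag{6}$$
We distinguish two cases, and in both we use $y_*^{-k}=1.490\ldots<3/2$.

*Case 1: $b\ge y_*$.* We first show that
$$\Gamma(b)+b/2\le2\psi(b). \tag{7}$$
Equality holds at $b=1$. Put $d:=1-2p(b)\in[0,1/3]$ and $\sigma:=-\ln b=\mu d-\ln(1-d^2)$. The right side of (7) minus the left side has derivative $d-\sinh\sigma$ in $\sigma$. Now $\sinh\sigma$ is convex in $d$, vanishes at $d=0$, and equals $0.280\ldots$ at $d=1/3$. The derivative is therefore nonnegative, and (7) follows.

Next, let $T:=\sum_{j\ge3}\psi_j\le1/2-p_2\le1/6$. Take $s=b$ in the definition of $v_1$. Lemma 3.2(b) gives $v_1\le b\exp(b^{-k}T)$, where $b^{-k}T\le1/4$. By convexity of the exponential,
$$v_1-b\le4(\mathrm e^{1/4}-1)\,y_*^{1-k}\,T\le1.3\,T,$$
so $\Gamma(v_1)\le\Gamma(b)+0.65\,T$.

For $j\ge3$, we have $y_j\le4\psi_j$ and $\psi_j-L\le-\psi_*$. Together with $1-\mathrm e^{-T}\ge\frac{11}{12}T$, this gives
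$$\frac X2\le\frac b2\mathrm e^{-T}+2\mathrm e^{-\psi_*}T\le\frac b2-0.34\,T+1.59\,T .$$
By (7), the left side of (6) is at most $2\psi(b)+1.9\,T\le2L$.

*Case 2: $b<y_*$.* For every $t\in[b,1]$, Lemma 3.2(b) gives
$$v_1\le\frac t{\sqrt2}\exp(t^{-k}L). \tag{8}$$
Choosing $t=y_*$ yields
$$\ln2v_1\le1.5L+0.07 . \tag{9}$$
If $L\le\psi(1)$, we may instead choose $t=(L/\psi(1))^{1/k}$. Indeed, $\psi(1)\le b^{-k}\psi(b)\le b^{-k}L$ shows that $t\ge b$. Then (8) reads $v_1\le t$, whence
$$\ln2v_1\le\ln2\cdot\ln(7.85L)\le3.47L-0.38 . \tag{10}$$
The last step uses the tangent at $L=0.2$.

If $L\le1/8$, the first inequality in (10) gives $\Gamma(v_1)=0$. Then (6) follows from $X\le\sum_{j\ge2}y_j\le4L$.

Now let $1/8\le L\le1/2$. By Lemma 3.2(c),
$$2L-X/2\ge2L-2.085\,L\mathrm e^{-L}\ge0.72L-0.088 .$$
For the second inequality, the middle expression is convex on this interval, and its tangent at $L=0.23$ has slope $0.7244\ldots$ and intercept $-0.0876\ldots$.

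Bound $\ln2v_1$ by the affine function in (10) on $[1/8,0.23]$, and by that in (9) on $[0.23,1/2]$. Since $\gamma$ is convex, it remains to compare the endpoints.

| $L$ | affine bound is at most | its $\gamma$ is at most | $0.72L-0.088$ |
|---|---|---|---|
| $1/8$ | $0.0538$ | $0.0015$ | $0.0020$ |
| $0.23$ | $0.4181$ | $0.0765$ | $0.0776$ |
| $1/2$ | $0.8200$ | $0.2605$ | $0.2720$ |

This proves (6). □

### 3.4. Guarantees

**Theorem 3.5.** *The product bound $U$ of Definition 3.1 nests along some column of every nonnegative matrix. Every reduced $n\times n$ matrix has a column scaling $B$ with*
$$\operatorname{per}B\le U(B)\le2^{n/2}\operatorname{per}B .$$
*For rational input, a scaling that achieves this up to a factor $1+\xi$ can be found in time polynomial in the input length and $\log\xi^{-1}$.*

*Proof.* Nesting follows from Lemmas 2.3 and 3.4. The other claims follow from Lemmas 2.4 and 3.3. □

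By Lemma 2.2, every NIS weight for $B$ is at most $2^{n/2}\operatorname{per}B$, and $O(2^{n/2}\epsilon^{-2}\log\delta^{-1})$ samples suffice. Rejection sampling takes at most $2^{n/2}$ trials on average. Neither method rescales the matrix while sampling. In real arithmetic, one step takes $O(n^2)$ evaluations of $u$, which determine all the ratios $\varrho_j$ of Lemma 2.3.

For the converse, let $C_n$ be the binary matrix whose row $i<n$ has ones in columns $i$ and $i+1$, and whose last row has ones in columns $1$ and $n$. Any scaling of its rows and columns has exactly two permutations of positive weight, and their weights are equal. The next proof adapts a standard example, recorded by Gurvits & Samorodnitsky (2014), to allow arbitrary scalings.

**Theorem 3.6.** *Let $U$ be any product bound, and let $n\ge4$ be even. Every matrix $B$ obtained by scaling and permuting the rows and columns of $C_n$ satisfies $U(B)\ge2^{n/2-1}\operatorname{per}B$.*

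*Proof.* Index the rows of $B$ as in $C_n$. Let $x_i,z_i$ be the positive entries of row $i$, and let $\omega$ be the common weight of the two permutations.

The supports of the odd rows partition the columns. The $n\times n$ matrix containing each odd row twice therefore has permanent $\prod_{i\text{ odd}}2x_iz_i$. Hence $\prod_{i\text{ odd}}u(b_i)^2\ge\prod_{i\text{ odd}}2x_iz_i$, and the same holds for the even rows. Multiplying gives $U(B)^2\ge2^n\omega^2$, whereas $\operatorname{per}B=2\omega$. □

## 4. Expanding along the First Column

Algorithm 2 of Harviainen & Koivisto (2024) processes the columns in their given order. All row bounds can then be precomputed, and a sample takes $O(n^2)$ time. We show that this restriction raises the optimal base, though only slightly.

Let $f(x):=\mathrm e^{x/\mathrm e}$ for $x\le\mathrm e$ and $f(x):=x$ otherwise. Gurvits & Samorodnitsky (2014, Lemma 5.3) showed that $\prod_if(x_i)\ge\sum_ix_i$ for all $x_i\ge0$. We iterate $f$ along a row. Let $w$ vanish on the empty vector, and with $w':=w(a_2,\ldots,a_n)$ define
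$$w(a_1,\ldots,a_n):=\begin{cases}w'f(a_1/w'),&w'>0,\\ a_1,&w'=0.\end{cases}$$

**Theorem 4.1.** *(a) The row bound $w$ ignores zeros, and its product bound nests along the first column of every matrix. Every reduced $n\times n$ matrix has a column scaling on which this bound is at most $1.48^n$ times the permanent. For rational input, such a scaling can be found in polynomial time.*

*(b) Let $U$ be any product bound that ignores zeros and nests along the first column of every matrix. For $n\ge3$, every scaling $B$ of the rows and columns of $C_n$ satisfies $U(B)\ge\frac12\,3^{(n-1)/3}\operatorname{per}B$.*

*Proof.* (a) The bound ignores zeros because $f(0)=1$. If every row has $w'>0$, nesting is exactly the inequality for $f$. Otherwise some row vanishes outside the first column, and we argue as in Lemma 2.3.

We have $\max(1,x)\le f(x)\le1+x$ and $\ln f(x)=\max_{0\le h\le1}h\ln(x/h)$. Unrolling the recursion gives
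$$\ln w(a)=\max_p\sum_jp_j\ln\frac{a_jr_j}{p_j},\qquad r_j:=p_j+\cdots+p_n,$$
where $p$ ranges over probability vectors. Thus $w$ is regular. Since $\mathrm e^{25/64}<1.48$, by Lemma 2.4 it suffices to show that every $p$ satisfies
$$\Phi:=\sum_j\big(p_j\ln r_j-(1-p_j)\ln(1-p_j)\big)\le\frac{25}{64}.$$

Define $D(s,q):=-(1-q)\ln(1-q)-s\ln(1+q/s)$, extended by continuity. Then $D(s,q)\le q$, and telescoping gives $\Phi=\sum_jD(r_{j+1},p_j)$. Let $W(t):=t^3/(12(1-t))$. For $s>0$ and $t:=1-s-q\ge0$,
$$\begin{aligned}D(s,q)&=\int_s^{1-q}\Big(\ln\Big(1+\frac qz\Big)-\frac q{z+q}\Big)\mathrm dz\le\int_s^{1-q}\frac{q^2\,\mathrm dz}{2z(z+q)}\\&=\frac q2\ln\Big(1+\frac{qt}s\Big)\le\frac{q^2t}{2s}\le W(t+q)-W(t).\end{aligned}\tag{11}$$
The first inequality is the trapezoid bound for the logarithm. The last follows from $3qt\le3t^2+q^2$.

Choose $j$ with $r_{j+1}<1/4\le r_j$, and put $s:=r_{j+1}$ and $q:=p_j$. Apply (11) to the terms before $j$, and $D(\cdot,p_i)\le p_i$ to those after it. This gives
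$$\Phi\le s+D(s,q)+W(1-s-q).$$
The right side is convex in $s$, and $\max(0,\frac14-q)\le s\le\min(\frac14,1-q)$. We check the possible endpoints.

- At $s=\frac14$ and at $s=\frac14-q$, it is at most $\frac14+W(\frac34)=\frac{25}{64}$, by (11) and by $D\le q$, respectively.
- At $s=1-q$, it equals $s\le\frac14$.
- At $s=0$, it equals $-t\ln t+W(t)$ with $t=1-q\le\frac34$. For $t\le\frac12$, this is at most $1/\mathrm e+W(\frac12)<0.39$. For $t\ge\frac12$, the tangent to $-t\ln t$ at $0.6$ bounds it by the convex function $0.6-0.489t+W(t)$. That function is below $0.38$ at both $\frac12$ and $\frac34$.

(b) We have $u(z)\ge z$ for scalars. Nesting for the $3\times3$ matrix with all rows $(x,z,0)$ gives $u(x,z)^3\ge3xz^2$. Nesting for the matrix with rows $(x,z)$ and $(0,1)$ gives $u(x,z)\ge x$. Taking the geometric mean of these two bounds, we also have $u(x,z)^3\ge x^2z$.

Let $x_i,z_i$ be the positive entries of row $i$ of $B$, from left to right. The two permutations have the common weight
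$$\omega=x_1\cdots x_{n-1}z_n=z_1\cdots z_{n-1}x_n .$$
Apply the first bound to the rows $i<n$ and the last bound to row $n$. We obtain $U(B)^3\ge3^{n-1}\omega^3$, and $\operatorname{per}B=2\omega$. □

## 5. Relation to Previous Work

We next compare the results with earlier bounds and with other ways of approximating the permanent.

### 5.1. Bethe and Orlicz Bounds

Gurvits & Samorodnitsky (2014) bound the permanent by a product of Orlicz norms of the rows, expanding along a fixed column. They then compare the bound row by row with the Bethe lower bound. We follow this plan. The main new ingredients are the criterion (1) and the row bound of Definition 3.1. Averaging an induction step over all expansions goes back to Schrijver's (1978) proof of Brègman's theorem.

Anari & Rezaei (2019) proved that the permanent is at most $2^{n/2}$ times its Bethe approximation. Hence $\sqrt2\,\beta$ is a row bound with the ratio of Theorem 3.5. It is not nesting, as the $2\times2$ all-ones matrix already shows. The contribution of Theorem 3.5 is to attain this ratio with a nesting bound.

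### 5.2. Adaptive Partitions

Choosing the column adaptively is an idea of Kuck et al. (2019). They use a bound of Soules that equals Brègman's bound $\prod_i(d_i!)^{1/d_i}$ on binary matrices with row sums $d_i$. They report that a nesting column was always found in their experiments. Such a column need not exist, however. For
$$\begin{pmatrix}1&1&0&0\\0&0&1&1\\1&1&1&1\\1&1&1&1\end{pmatrix},$$
the bound is $2\sqrt{24}=9.797\ldots$, while expansion along any column gives $\sqrt2\,(6^{2/3}+2\cdot6^{1/3})=9.809\ldots$. Theorem 3.5 supplies a bound for which their search provably succeeds.

### 5.3. Other Approximation Methods

Stronger worst-case guarantees are known outside the class of product bounds. Markov chain methods run in polynomial time (Jerrum et al., 2004), recently $\tilde O(n^3)$ at fixed accuracy (Chen et al., 2026). Deterministic polynomial-time algorithms achieve the ratio $(1+\epsilon)^n$ (Dong & Jain, 2026) and even subexponential ratios (Kudria et al., 2026). The quaternion determinant estimator has critical ratio at most $(3/2)^{n/2}$ (Chien et al., 2003). Our lower bounds do not apply to these methods.

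## 6. Concluding Remarks

We showed that nesting does not change the best exponential rate of product bounds when the column can be chosen. It does change the rate, for bounds that ignore zeros, when the order is prescribed. The lower bounds concern the ratio $U/\operatorname{per}$, so the actual variance of NIS may be smaller.

We have not evaluated the new bounds empirically. Definition 3.1 is tuned to the worst case and is loose on the all-ones matrix. However, the minimum of two nesting bounds is nesting, since one can expand along a nesting column of the smaller one. Our bound can thus be combined with the extended Huber bound used by Harviainen & Koivisto (2024), each with its own scaling, while keeping the guarantees of both.

Two questions remain open. One is the exact base in Theorem 4.1. The other is whether a column order that depends on the matrix, but is fixed before sampling starts, already achieves the base $\sqrt2$.
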